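\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sn}[1]{\|#1\|_{\mathrm{S}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ISE}{ISE}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\CV}{CV}

\title{Hazard rate estimation with associated kernels up to the last death}
\author{Claude}
\date{Autonomous unpublished manuscript}

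\begin{document}
\maketitle

\begin{abstract}
The smoothed Nelson--Aalen estimator gives weight $1/j$ to the $j$-th largest lifetime, whatever the sample size $m$. The theory of associated kernels excludes these last deaths through a compatibility assumption and a compact estimation interval. We determine what happens without these restrictions. We write the variance exactly as a Dirichlet form, and deduce a necessary and sufficient condition for the usual variance formula. For the Gamma kernel with bandwidth $b$, this condition holds for all continuous hazard rates if and only if $b=O(1/\log m)$, and under the Gompertz law there is a sharp transition to a non-Gaussian limit. In $L^2(\R_+)$, classical kernels are never consistent, while the Gamma kernel is consistent for all square-integrable hazard rates if and only if $b\to0$ and $\liminf b\log^2m>0$. Finally, we prove an oracle inequality with leading constant $1+\varepsilon$ for cross-validation on the whole half-line. For Pareto tails of index above $1/2$, cross-validation is asymptotically strictly better than the best deterministic bandwidth.
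\end{abstract}

\section{Introduction}

In the study of aging, as in insurance or reliability, much of the interest of a hazard rate lies at old ages, where few individuals remain. Given i.i.d.\ lifetimes ranked as $\tau_{[1]}>\dots>\tau_{[m]}$, the hazard rate $k$ is commonly estimated by smoothing the Nelson--Aalen estimator with a kernel $\kappa_{t,b}$:
\begin{equation}\label{eq:est}
\hat k_b(t)=\sum_{j=1}^m\frac{\kappa_{t,b}(\tau_{[j]})}{j}.
\end{equation}
In a kernel density estimator each observation has weight $1/m$. Here the last death has weight $1$, the previous one has weight $1/2$, and so on, for every $m$.

The estimator \eqref{eq:est} is due to Watson and Leadbetter \cite{WL}. They computed its variance, and obtained an asymptotic equivalent when the kernel is \emph{compatible} with the survival function $S$, meaning that $\kappa_{t,b}(y)/S(y)$ stays bounded for $y$ away from $t$. Tanner and Wong \cite{TW} proved asymptotic normality under a condition of the same type. The counting process approach \cite{RH,ABGK} uses compactly supported kernels instead. Kernels whose shape depends on $t$, now called associated kernels, were designed to remove the boundary bias at $0$. The main example is Chen's Gamma kernel \cite{Chen}, applied to hazard rates in \cite{BEM}. Its minimax properties for compactly supported densities are studied in \cite{Ouimet}.

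Breuil and Kaaka\"i \cite{BK} recently built a general theory of \eqref{eq:est} for associated kernels, with risk expansions, a central limit theorem and oracle inequalities. Two restrictions keep the last deaths out of their analysis. The first is compatibility, which they verify for the Gamma kernel when $k$ is bounded. For the Gompertz law, the standard model of aging, it fails at every bandwidth. The second is that the loss is integrated over a compact interval, which they attribute to a difficulty specific to associated kernels \cite[Section 4.3]{BK}. We ask what the last deaths do to the estimator once these restrictions are lifted.

We first show that, for every kernel, hazard rate and sample size, the variance of \eqref{eq:est} lies between $1/2$ and $3/2$ times a simple explicit quantity (Theorem \ref{thm:exact}). This replaces the sufficient condition of \cite{WL,TW,BK} by a necessary and sufficient one (Theorem \ref{thm:iff}). For the Gamma kernel we find exactly which bandwidths require no tail condition at all, and we identify the limit law beyond the threshold for Gompertz lifetimes (Theorem \ref{thm:gammapoint}).

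We then turn to the $L^2$ loss on $\R_+$, where associated kernels turn out to have the advantage. Classical kernels are inconsistent for every hazard rate (Corollary \ref{cor:classical}). The Gamma kernel is consistent for every square-integrable one, and we characterize the admissible bandwidths (Theorem \ref{thm:gammaglobal}). The instability of kernel hazard estimators in the right tail is well known, and motivates variable bandwidths \cite{MW}. The earlier results on unbounded intervals that we know of, such as \cite{BB,BC}, weight the loss by the probability of being at risk.

Finally, we select the bandwidth on $\R_+$ by cross-validation. This method is asymptotically optimal for densities \cite{Stone} (see \cite{LMR} for general kernels), and for hazard rates on ranges where the number at risk is of order $m$ \cite{Patil,GMMN}. Those results rest on the concentration of the integrated square error, which can fail on $\R_+$. We prove instead a self-normalized inequality for quadratic forms (Lemma \ref{lem:quad}). It gives an oracle inequality with leading constant $1+\varepsilon$ against the best bandwidth for the observed sample (Theorem \ref{thm:oracle}). By comparison, \cite[Theorem 4.2]{BK} holds on a compact interval, under strong compatibility, with leading constant $3$ and a penalty that depends on $k$. For Pareto tails, we show that cross-validation beats the best deterministic bandwidth at first order (Theorem \ref{thm:pareto}).

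Section \ref{sec:set} introduces the setting. Section \ref{sec:conv} contains the results for deterministic bandwidths, and Section \ref{sec:adapt} the oracle inequality. The consequences for the Gamma kernel are in Section \ref{sec:gamma}.

\section{Settings}\label{sec:set}

\subsection{The Nelson--Aalen measure}

Let $\tau_1,\dots,\tau_m$, $m\ge2$, be i.i.d.\ lifetimes with a locally integrable hazard rate $k$ on $\R_+$. We write $H(t)=\int_0^tk$ and $S=1-F=e^{-H}$, with $H(\infty)=\infty$, and we let $q_m$ satisfy $S(q_m)=1/m$. Let $N_s=\#\{i:\tau_i\le s\}$ and $Y_s=\#\{i:\tau_i\ge s\}$, with the convention $1/Y_s=0$ if $Y_s=0$. The norm of $L^2(\R_+)$ is $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line.

We have $\hat k_b(t)=\mu(\kappa_{t,b})$, where $\mu=\sum_jj^{-1}\delta_{\tau_{[j]}}$ and $\mu(g)=\int g\dd\mu$. This measure decomposes as
\begin{equation}\label{eq:dec}
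\mu(\mathrm ds)=k(s)\dd s+\nu(\mathrm ds)-r(s)\dd s,\qquad
\nu(\mathrm ds)=\frac{\mathrm dN_s-k(s)Y_s\dd s}{Y_s},\qquad r=k\one_{(\tau_{[1]},\infty)}.
\end{equation}
If $\eta$ is predictable and $\E\int\eta^2k/Y<\infty$, then $\int_0^\cdot\eta\dd\nu$ is a square-integrable martingale with bracket $\int_0^\cdot\eta^2k/Y$ (see \cite{ABGK}). We also use R\'enyi's representation
\begin{equation}\label{eq:renyi}
H(\tau_{[j]})=\sum_{i=j}^m\frac{e_i}{i},\qquad (e_i)\text{ i.i.d.\ standard exponential.}
\end{equation}
Variances will be expressed through the measure
\[
\omega_m(g)=\sum_{j=1}^m\frac{\E[g(\tau_{[j]})]}{j^2}=\int_0^\infty g(s)k(s)\,\E[1/Y_s]\dd s,
\]
whose total mass lies in $[1,2]$. Since $Y_s$ is binomial, $m\E[1/Y_s]\to1/S(s)$ locally uniformly. The inequalities $1/Y\le Y$ and $1/Y\le2/(Y+1)$ give
\begin{equation}\label{eq:omega}
\E[1/Y_s]\le\min\Big\{mS(s),\frac2{mS(s)}\Big\},\qquad \omega_m([0,y])\le\frac2{mS(y)}.
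\end{equation}

\subsection{Associated kernels}

As in \cite{BK}, an associated kernel is a family of probability densities $\kappa_{t,b}$ on $\R_+$ such that a variable $Z_{t,b}$ with density $\kappa_{t,b}$ tends to $t$ in $L^2$ as $b\to0$. The Gamma kernel is defined, for $b\in(0,1]$, by
\[
\kappa_{t,b}(y)=\frac1b\,\phi\Big(\frac tb,\frac yb\Big),\qquad \phi(x,z)=\frac{z^ne^{-z}}{\Gamma(n+1)},\qquad
n=n(x)=\begin{cases}x^2/4&\text{if }x<2,\\x-1&\text{if }x\ge2.\end{cases}
\]
For any kernel we write $K_bf(t)=\int\kappa_{t,b}(y)f(y)\dd y$ and $K_b^*f(y)=\int\kappa_{t,b}(y)f(t)\dd t$, and we apply these operators to finite measures as well. We set
\[
\alpha_b(t)=\int_0^\infty\kappa_{t,b}(y)^2\dd y,\qquad v_b(y)=\int_0^\infty\kappa_{t,b}(y)^2\dd t.
\]
For a Borel function $G$ on $\R_+^2$, let $\Sn G=\max\{\sup_s\int|G(s,u)|\dd u,\ \sup_u\int|G(s,u)|\dd s\}$. This norm is submultiplicative under composition of kernels. By Schur's test, it bounds the operator norm on $L^2(\R_+)$.

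\paragraph{Assumptions.} The first assumption is used for pointwise results. It follows from Assumptions 2 and 5 of \cite{BK}.

\begin{assumption}\label{A1}
At the point $t$ considered, $\sup_y\kappa_{t,b}(y)\le C\alpha_b(t)$ for all small $b$.
\end{assumption}

The next two are used on the half-line, with a constant $R\ge1$ independent of $b$. There the kernel may be any bounded Borel function of $(t,y)$, not necessarily positive.

\begin{assumption}\label{A2}
The function $(t,y)\mapsto\kappa_{t,b}(y)$ has norm $\Sn\cdot$ at most $R$.
\end{assumption}

\begin{assumption}\label{A3}
$\int_0^\infty(\alpha_b(y)-Rv_b(y))_+\dd y\le R$.
\end{assumption}

The following properties are proved in the Appendix.

\begin{prop}\label{prop:gamma}
The Gamma kernel satisfies Assumptions \ref{A1} to \ref{A3}, and $\kappa_{t,b}\le1/b$. Moreover:
\begin{enumerate}
\item[(a)] $v_b\le R/b$, and $v_b(y)=\chi(y/b)/(2\sqrt{\pi by})$, where $\chi$ is bounded and tends to $1$ at infinity.
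\item[(b)] For every hazard rate $k\in L^2$, $\|K_bk-k\|\to0$ as $b\to0$, and $\inf_{\delta\le b\le1}\|K_bk-k\|>0$ for all $\delta\in(0,1)$. If
\begin{equation}\label{eq:smooth}
k\in C^2(\R_+)\quad\text{and}\quad|k^{(i)}(t)|\le L(1+t)^{-1-i}\quad(i=0,1,2),
\end{equation}
then $b^{-2}\|K_bk-k\|^2\to B:=\frac14\int_0^\infty t^2k''(t)^2\dd t\in(0,\infty)$.
\item[(c)] Fix $t\ge0$ and let $T=2t+1$. For small $b$ and all $y\ge T$,
\[
1-t/y\le-b\,\partial_y\log\kappa_{t,b}(y)\le1,\qquad e^{-y/b}\le\kappa_{t,b}(y)\le e^{-(y-T)/(2b)}.
\]
\end{enumerate}
\end{prop}

\section{Convergence results}\label{sec:conv}

\subsection{Variance and asymptotic normality without compatibility}

For a function $g$ with $\E[g(\tau_1)^2]<\infty$, let
\[
D_m(g)=\min_{a\in\R}\omega_m\big((g-a)^2\big)=\min_{a\in\R}\sum_{j=1}^m\frac{\E[(g(\tau_{[j]})-a)^2]}{j^2}.
\]
We also define a symmetric positive measure on $\R_+^2$ by
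\[
\Pi(\mathrm dy,\mathrm dz)=\sum_{\substack{1\le i,j\le m\\ i+j>m}}F(y)^{i-1}F(z)^{j-1}\dd F(y)\dd F(z).
\]

\begin{thm}[Exact variance]\label{thm:exact}
For every hazard rate, every $m$ and every such $g$,
\begin{equation}\label{eq:dirichlet}
\Var\mu(g)=\frac12\iint(g(y)-g(z))^2\,\Pi(\mathrm dy,\mathrm dz),
\end{equation}
and
\begin{equation}\label{eq:twosided}
\tfrac12D_m(g)\le\Var\mu(g)\le\tfrac32D_m(g).
\end{equation}
In particular, $\Var\mu(g)\ge\frac12\Var g(\tau_{[1]})$.
\end{thm}

Identity \eqref{eq:dirichlet} is a rearrangement of the exact formula of \cite{WL,TW}. Its advantage is that all terms are nonnegative, which makes lower bounds possible. We use it to find the exact substitute for compatibility.

\begin{thm}[Necessary and sufficient condition]\label{thm:iff}
Let $k$ be continuous with $k(t)>0$, and let $(\kappa_{t,b})$ be an associated kernel satisfying Assumption \ref{A1}. Let $b=b_m\to0$ with $\alpha_b(t)/m\to0$. Fix any $T>t$ and set
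\[
\sigma_m^2=\frac{\alpha_b(t)}m\frac{k(t)}{S(t)},\qquad g_m=\kappa_{t,b}\one_{(T,\infty)}.
\]
Then $\Var\hat k_b(t)\sim\sigma_m^2+\Var\mu(g_m)$. Consequently, $\Var\hat k_b(t)\sim\sigma_m^2$ if and only if
\begin{equation}\label{eq:cond}
D_m(g_m)=o(\sigma_m^2).
\end{equation}
In that case $(\hat k_b(t)-\E[\hat k_b(t)])/\sigma_m$ converges in law to $\mathcal N(0,1)$.
\end{thm}

The proof shows that $m\sigma_m^2\to\infty$, so $\omega_m(g_m^2)=O(1/m)$ is sufficient for \eqref{eq:cond}. Compatibility gives $g_m\le CS$ for some $T$, which implies this bound by \eqref{eq:omega}.

\begin{remark}
The lower bound in Theorem \ref{thm:exact} also applies to signed kernels. Take $k\equiv1$ and the sinc kernel $\kappa_{t,b}(y)=\sin((y-t)/b)/(\pi(y-t))$. The density of $\tau_{[1]}$ is bounded below on $[\log m,\log m+2\pi]$. For large $m$ and any $b\le1$, the kernel is above $c/\log m$ on a fixed proportion of this interval, and below $-c/\log m$ on another. Hence $\Var\hat k_b(t)\ge c/\log^2m$ for all these bandwidths.
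\end{remark}

\subsection{Mean integrated square error on the half-line}

We now assume that $k\in L^2(\R_+)$, as is needed for the loss to be finite. Pareto and lognormal lifetimes are examples. We write
\[
\ISE(b)=\|\hat k_b-k\|^2,\qquad\MISE(b)=\E[\ISE(b)],\qquad\rho_m=\E\|r\|^2=\int_0^\infty k^2F^m .
\]
The term $\rho_m$ is the mass of $k^2$ beyond the last death, and it tends to $0$.

\begin{prop}[MISE]\label{prop:mise}
Under Assumption \ref{A2}, for all $m$ and $b$,
\[
\Big|\MISE(b)^{1/2}-\big(\|K_bk-k\|^2+\omega_m(v_b)\big)^{1/2}\Big|\le R\rho_m^{1/2}.
\]
\end{prop}

\begin{corollary}[Classical kernels]\label{cor:classical}
Let $\kappa_{t,b}(y)=b^{-1}\kappa((t-y)/b)$, where $\kappa$ is even, bounded and integrable, with integral $1$. For every hazard rate $k\in L^2(\R_+)$,
\[
\liminf_{m\to\infty}\ \inf_{b>0}\MISE(b)>0.
\]
\end{corollary}

The last death creates a bump of mass $1$, which is small in $L^2$ only if the kernel is wide. A classical kernel cannot be wide there and narrow elsewhere, but an associated kernel can.

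\subsection{Proofs of Section \ref{sec:conv}}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\textbf{Step 1.} We represent $\mu(g)$ through a random permutation. The facts on cycles that we use are classical \cite{ABT}, and a similar second moment appears in the Tur\'an--Kubilius inequality for permutations \cite{KM}. Draw a uniform permutation of $\{1,\dots,m\}$, independent of the data, and set
\[
X=\sum_{\text{cycles }\mathcal C}g\big(\max_{i\in\mathcal C}\tau_i\big).
\]
Given the data, the permutation can be built by inserting the individuals in decreasing order of lifetime. The $j$-th one either opens a new cycle or is placed after one of the $j-1$ previous ones, each choice having probability $1/j$. It is the maximum of its cycle exactly when it opens a new one, and these events are independent. Hence
\[
\E[X\mid\tau]=\mu(g),\qquad\E[\Var(X\mid\tau)]=\E[\mu(g^2)]-\omega_m(g^2).
\]
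Given the permutation, the cycle maxima are independent, and a cycle of length $i$ contributes a term of mean $a_i(g)=\int g\,iF^{i-1}\dd F$. The expected number of cycles of length $i$ is $1/i$. The expected number of ordered pairs of distinct cycles of lengths $i$ and $j$ is $\one_{\{i+j\le m\}}/(ij)$. Therefore $\E[X]=\sum_ia_i(g)/i$ and
\[
\Var X=\sum_i\frac{a_i(g^2)}i-\sum_{i+j>m}\frac{a_i(g)a_j(g)}{ij}=\E[\mu(g^2)]-\iint g(y)g(z)\dd\Pi.
\]
Subtracting the conditional variance and polarizing, we obtain
\begin{equation}\label{eq:cov}
\Cov(\mu(f),\mu(g))=\omega_m(fg)-\iint f(y)g(z)\dd\Pi.
\end{equation}
Since $\mu(1)$ is deterministic, taking $f=1$ shows that both marginals of $\Pi$ equal $\omega_m$. This gives \eqref{eq:dirichlet}.

\textbf{Step 2.} Write $\Pi(\mathrm dy,\mathrm dz)=\omega_m(\mathrm dy)P(y,\mathrm dz)$. The Markov operator $P$ is self-adjoint on $L^2(\omega_m)$, and $\Var\mu(g)=\omega_m(g\,(g-Pg))$. Explicitly,
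\[
P(y,\mathrm dz)=\sum_{j=1}^mw_j(y)\,jF(z)^{j-1}\dd F(z),\qquad w_j(y)\propto\frac1j\sum_{i=m-j+1}^mF(y)^{i-1},\qquad\sum_jw_j(y)=1.
\]
The weight $w_j(y)$ is proportional to the average of the $j$ smallest of the numbers $F(y)^{i-1}$, so it is nondecreasing in $j$. Thus $\sum_jjw_j(y)\ge m/2$, and
\[
P(y,\mathrm dz)\ge\tfrac12\,mF(z)^{m-1}\dd F(z).
\]
The right-hand side has mass $1/2$ and does not depend on $y$. Hence the oscillation of $Pg$ is at most half that of $g$ (Doeblin's argument). The operator $P$ has finite rank and its range consists of bounded functions. Its eigenvalues on the orthogonal complement of the constants therefore lie in $[-1/2,1/2]$, which is \eqref{eq:twosided}. The last claim follows by keeping only $j=1$ in $D_m(g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Let $f_m=\kappa_{t,b}\one_{[0,T]}$. For $0<\delta<T-t$, let $J=[t-\delta,t+\delta]\cap\R_+$. By Cauchy--Schwarz, $2\delta\alpha_b(t)\ge\Pb(Z_{t,b}\in J)^2\to1$, so $\alpha_b(t)\to\infty$. By Assumption \ref{A1}, the probability density $\kappa_{t,b}^2/\alpha_b(t)$ is at most $C\kappa_{t,b}$, so it concentrates at $t$. It follows that
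\begin{equation}\label{eq:near}
\omega_m(f_m^2)\sim\sigma_m^2,\qquad\omega_m(f_m^2\one_{J^c})=o(\sigma_m^2).
\end{equation}

\textbf{Step 1.} By \eqref{eq:dec}, $\mu(f_m)=\int f_mk+\nu(f_m)-\int f_mr$. The last term is at most $C\one_{\{\tau_{[1]}<T\}}$, so it is exponentially small in $L^2$. The martingale term $\nu(f_m)$ has variance $\omega_m(f_m^2)$. By the Glivenko--Cantelli theorem, its bracket divided by $\sigma_m^2$ tends to $1$ in probability, and $\sup_sf_m(s)/Y_s=O_\Pb(\sigma_m^2)=o_\Pb(\sigma_m)$. These are the two conditions of Rebolledo's central limit theorem \cite[Section II.5]{ABGK}. Thus $\Var\mu(f_m)\sim\sigma_m^2$, and $(\mu(f_m)-\E[\mu(f_m)])/\sigma_m$ converges in law to $\mathcal N(0,1)$.

\textbf{Step 2.} Let $V=\Var\mu(g_m)$. By \eqref{eq:dirichlet}, $\iint_{y\le T}g_m(z)^2\dd\Pi\le V$. The density of $\Pi$ with respect to $\mathrm dF\otimes\mathrm dF$ is nondecreasing in $y$. Comparing $J$ with $[t+\delta,T]$, we get
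\[
\iint_{y\in J}g_m(z)^2\dd\Pi\le p_\delta V,\qquad p_\delta=\frac{\Pb(\tau_1\in J)}{F(T)-F(t+\delta)}\xrightarrow[\delta\to0]{}0.
\]
We apply \eqref{eq:cov}, split the integral according to whether $y\in J$, and use Cauchy--Schwarz and \eqref{eq:near}:
\[
|\Cov(\mu(f_m),\mu(g_m))|=\iint f_m(y)g_m(z)\dd\Pi\le\big(p_\delta^{1/2}+o(1)\big)\sigma_mV^{1/2}.
\]
As $\delta$ is arbitrary, $\Var\hat k_b(t)\sim\sigma_m^2+V$. The other claims follow from \eqref{eq:twosided} and Step 1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mise} and Corollary \ref{cor:classical}]
By \eqref{eq:dec},
\begin{equation}\label{eq:err}
\hat k_b-k=(K_bk-k)+K_b\nu-K_br.
\end{equation}
The variable $K_b\nu(t)$ is centered with variance $\omega_m(\kappa_{t,b}^2)$, whose integral in $t$ is $\omega_m(v_b)$. Since $\|K_br\|\le R\|r\|$, Minkowski's inequality proves the proposition.

For a classical kernel, $v_b\ge(2b)^{-1}\int_\R\kappa^2$, and $\omega_m$ has mass at least $1$. If $\MISE(b_m)\to0$ along a subsequence, then $b_m\to\infty$ and $K_{b_m}k\to k$ in $L^2$ along it. But $\sup_t|K_bk(t)|\le C\|k\|b^{-1/2}$, which forces $k=0$, a contradiction.
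\end{proof}

\section{Adaptive bandwidth choice on the half-line}\label{sec:adapt}

\subsection{Presentation}

Given a finite set of bandwidths $\B$, let $\hat b$ minimize over $\B$ the usual least-squares cross-validation criterion (see \cite[Section IV.2]{ABGK}), computed with all the deaths:
\[
\CV(b)=\|\hat k_b\|^2-2\sum_{i\ne j}\frac{\kappa_{\tau_{[i]},b}(\tau_{[j]})}{ij}.
\]
No constant has to be calibrated. The role that $1/m$ plays on a compact interval is taken by
\[
\lambda_m=\frac1m+\sup_{s\ge0}\frac{k(s)}{\max\{1,mS(s)\}}.
\]

\begin{thm}[Oracle inequality]\label{thm:oracle}
Let $k$ be bounded and square-integrable. Suppose that, for all $b\in\B$, Assumptions \ref{A2} and \ref{A3} hold and $|\kappa_{t,b}|\le m^2$. For every $\varepsilon\in(0,1]$ there is a random variable $\Delta\ge0$ such that
\[
\ISE(\hat b)\le(1+\varepsilon)\min_{b\in\B}\ISE(b)+\frac\Delta\varepsilon,
\]
and, for a constant $C$ depending only on $R$ and all $x\ge2$,
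\[
\E[\Delta]\le C\big(|\B|\lambda_m\log^2m+\rho_m\big),\qquad\Pb\big(\Delta>x(|\B|\lambda_m+\rho_m)\big)\le\frac{C\log x}x.
\]
\end{thm}

No smoothness or compatibility is assumed, and $b$ is only a label, so the theorem also selects between different kernels. It applies to light tails after a change of time scale. Indeed, for a bounded, continuous and positive weight $w$, the loss $\int(\hat k-k)^2w$ is the unweighted loss for the lifetimes $\int_0^{\tau_i}\mathrm ds/w(s)$.

\subsection{Self-normalized inequalities}

The stochastic part of $\ISE(b)$ need not be close to its mean, so we compare the error terms with a random quantity. Let $\Lambda=\sup_sk(s)/Y_s$. The first lemma is a form of the Dubins--Savage inequality \cite{DS}.

\begin{lemma}\label{lem:lin}
Let $\eta$ be predictable with $\E\int\eta^2k/Y<\infty$. For all $\delta,\lambda,x>0$,
\[
\Pb\big(|\nu(\eta)|>\delta\|\eta\|^2+x,\ \Lambda\le\lambda\big)\le\frac{4\lambda}{\delta x}.
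\]
\end{lemma}

\begin{proof}
Let $A=\int\eta^2k/Y$. On the event considered, $|\nu(\eta)|>\delta A/\lambda+x$. The bracket is continuous, so stopping when it exceeds $w$ gives $\Pb(|\nu(\eta)|>y,\,A\le w)\le w/y^2$. The part of the event where $2^nx\le\delta A/\lambda+x<2^{n+1}x$ thus has probability at most $2^{1-n}\lambda/(\delta x)$. We sum over $n\ge0$.
\end{proof}

For a bounded symmetric Borel function $G$ on $\R_+^2$, we set
\[
U(G)=\iint_{s\ne u}G(s,u)\,\nu(\mathrm ds)\nu(\mathrm du),\qquad Q(G)=\sum_{j=1}^m\frac{\|G(\tau_{[j]},\cdot)\|^2}{j^2}.
\]
The omitted diagonal contributes $\sum_jj^{-2}G(\tau_{[j]},\tau_{[j]})$ to the full double integral.

\begin{lemma}\label{lem:quad}
If $\delta>0$ and $8\delta\Sn G\le1$, then for all $\lambda,x>0$,
\[
\Pb\big(|U(G)|>4\delta Q(G)+x,\ \Lambda\le\lambda\big)\le\frac{32\lambda}{\delta x}.
\]
\end{lemma}

Applying Lemma \ref{lem:lin} directly to $U(G)$ produces a new quadratic form. We cancel it by first correcting the kernel, through a triangular factorization in the spirit of Gohberg and Krein \cite{GK}.

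\begin{proof}
For a symmetric kernel $P$, let $\Phi(P)(s,s')=\int_{s\vee s'}^\infty P(s,u)P(s',u)\dd u$. We have
\[
\Sn{\Phi(P)}\le\Sn P^2,\qquad\|\Phi(P)\|_\infty\le\Sn P\|P\|_\infty,\qquad\|\Phi(P)(s,\cdot)\|\le\Sn P\|P(s,\cdot)\|,
\]
and $\|\Phi(P)-\Phi(P')\|_\infty\le(\Sn P+\Sn{P'})\|P-P'\|_\infty$. Consider the set of symmetric Borel kernels with
\[
\Sn P\le2\Sn G,\qquad\|P\|_\infty\le2\|G\|_\infty,\qquad\|P(s,\cdot)\|\le2\|G(s,\cdot)\|\ \text{ for all }s.
\]
By Fatou's lemma it is closed under uniform convergence. On this set $\delta\Sn P\le1/4$, so $P\mapsto G+\delta\Phi(P)$ maps it into itself and is a contraction for the uniform norm. Let $P=G+\delta\Phi(P)$ be the fixed point.

The process $\eta(u)=\int_{[0,u)}P(s,u)\nu(\mathrm ds)$ is predictable. It is bounded by $\|P\|_\infty(m+H(u))$, so by \eqref{eq:renyi} it satisfies the hypothesis of Lemma \ref{lem:lin}. By symmetry $U(P)=2\nu(\eta)$. By Fubini's theorem,
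\[
\|\eta\|^2=\iint\Phi(P)\dd\nu\dd\nu=U(\Phi(P))+\sum_j\frac{\Phi(P)(\tau_{[j]},\tau_{[j]})}{j^2}\le U(\Phi(P))+4Q(G).
\]
Therefore
\[
U(G)=U(P)-\delta U(\Phi(P))\le2\nu(\eta)-\delta\|\eta\|^2+4\delta Q(G).
\]
We apply Lemma \ref{lem:lin} with $\delta/2$ and $x/2$, and repeat the argument for $-G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
In this proof, constants depend only on $R$.

\textbf{Step 1.} For $b\in\B$, let $d=K_bk-k$ and
\[
\hat V=\sum_j\frac{v_b(\tau_{[j]})}{j^2},\qquad\hat A=\sum_j\frac{\alpha_b(\tau_{[j]})}{j^2},\qquad\hat E=\sum_j\frac{(\alpha_b-Rv_b)_+(\tau_{[j]})}{j^2},\qquad\hat R_b=\|d\|^2+\hat V.
\]
Note that $\hat A\le R\hat V+\hat E$. We use three symmetric kernels:
\[
G_1(s,u)=\int\kappa_{t,b}(s)\kappa_{t,b}(u)\dd t,\quad G_2(s,u)=\int\kappa_{s,b}(y)\kappa_{u,b}(y)\dd y,\quad G_3(s,u)=\kappa_{s,b}(u)+\kappa_{u,b}(s).
\]
By Assumption \ref{A2}, $\Sn{G_i}\le2R^2$ and $\|G_i\|_\infty\le2Rm^2$. By Schur's test,
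\[
Q(G_1)\le R^2\hat V,\qquad Q(G_2)\le R^2\hat A,\qquad Q(G_3)\le2\hat V+2\hat A.
\]
Fix $0<\delta\le1/(16R^2)$. Let $X\ge0$ be the smallest number such that, for all $b\in\B$, $f\in\{d,K_b^*d\}$ and $i\in\{1,2,3\}$,
\[
\hat E\le X,\qquad|\nu(f)|\le\delta\|f\|^2+X,\qquad|U(G_i)|\le4\delta Q(G_i)+X.
\]
On $\{\Lambda\le\lambda\}$, $\hat E$ equals $\int(\alpha_b-Rv_b)_+\one_{\{k/Y\le\lambda\}}Y^{-2}\dd N$, whose mean is at most $R\lambda$ by Assumption \ref{A3}. Markov's inequality, Lemmas \ref{lem:lin} and \ref{lem:quad} and a union bound give
\begin{equation}\label{eq:X}
\Pb(\delta X>x,\ \Lambda\le\lambda)\le C|\B|\lambda/x.
\end{equation}

\textbf{Step 2.} By Step 1, all the terms $|\nu(f)|$ and $|U(G_i)|$ are at most $C(\delta\hat R_b+X)$. Moreover,
\begin{equation}\label{eq:squares}
\|d+K_b\nu\|^2=\hat R_b+2\nu(K_b^*d)+U(G_1),\qquad\|K_b^*\nu\|^2=\hat A+U(G_2).
\end{equation}
We expand the cross-validation sum with \eqref{eq:dec}, first in $t$ and then in $y$:
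\[
\iint_{t\ne y}\kappa_{t,b}(y)\,\mu(\mathrm dy)\mu(\mathrm dt)=\langle\hat k_b,k-r\rangle+\nu(K_bk)-\langle K_b^*\nu,r\rangle+\tfrac12U(G_3).
\]
Let $Z=2\langle k,r\rangle-2\nu(k)-\|k\|^2$, which does not depend on $b$. Then
\[
\CV(b)-Z-\ISE(b)=2\langle\hat k_b-k+K_b^*\nu,r\rangle-2\nu(d)-U(G_3).
\]
Using \eqref{eq:err}, \eqref{eq:squares} and $2xy\le\delta x^2+y^2/\delta$, we find a constant $C_0$ such that, for all $b\in\B$,
\begin{equation}\label{eq:key}
|\ISE(b)-\hat R_b|+|\CV(b)-Z-\ISE(b)|\le C_0\delta\hat R_b+\Theta,\qquad\Theta=C_0\big(X+\|r\|^2/\delta\big).
\end{equation}
Take $\delta=\varepsilon/\max(16R^2,8C_0)$. Then $\hat R_b\le2\ISE(b)+2\Theta$, and hence $|\CV(b)-Z-\ISE(b)|\le\frac\varepsilon4\ISE(b)+2\Theta$. Since $\CV(\hat b)\le\CV(b)$, we get $\ISE(\hat b)\le(1+\varepsilon)\ISE(b)+6\Theta$. This is the oracle inequality, with
\[
\Delta=6\varepsilon\Theta\le C(\delta X+\|r\|^2).
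\]

\textbf{Step 3.} It remains to bound $\Delta$. Let $u\ge2$. If $\Lambda>u\lambda_m$, then $mS(s)>uY_s>0$ for some $s$, so $mS(\tau_{[j+1]})>uj$ for some $1\le j<m/u$. For a given $j$, this means that a binomial variable with mean $uj$ is at most $j$. By Chernoff's bound,
\begin{equation}\label{eq:Lambda}
\Pb(\Lambda>u\lambda_m)\le\sum_{j\ge1}e^{-uj/8}.
\end{equation}
The tail bound on $\Delta$ follows from \eqref{eq:X}, from \eqref{eq:Lambda} with $u=8\log x$, and from Markov's inequality for $\|r\|^2$.

For the mean, let $|\nu|\le1+\log m+H(\tau_{[1]})$ denote the total variation of $\nu$. Bounding each integrand by its supremum gives
\[
X\le C(m^2+\|k\|_\infty)(1+|\nu|)^2\le Cm^3\lambda_m(1+|\nu|)^2.
\]
By \eqref{eq:renyi}, $\E[X^2]\le Cm^8\lambda_m^2$. Take $\lambda=64\lambda_m\log m$, so that $\Pb(\Lambda>\lambda)\le2m^{-8}$. The events $\{\Lambda>\lambda\}$ and $\{X>m^8\lambda_m\}$ then contribute at most $C\lambda_m$ to $\E[X]$. Integrating \eqref{eq:X} over $\lambda_m\le x\le m^8\lambda_m$ yields $\E[\delta X]\le C|\B|\lambda_m\log^2m$.
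\end{proof}

\section{Sharp thresholds for the Gamma kernel}\label{sec:gamma}

In this section $\kappa_{t,b}$ is the Gamma kernel and $b=b_m\in(0,1]$.

\subsection{Estimation at a point}

\begin{thm}[Pointwise thresholds]\label{thm:gammapoint}
Fix $t\ge0$, and suppose that $b\to0$ and $\alpha_b(t)/m\to0$.
\begin{enumerate}
\item[(i)] The formula $\Var\hat k_b(t)\sim\sigma_m^2$ holds for all continuous hazard rates with $k(t)>0$ if and only if $b=O(1/\log m)$. In that case $\hat k_b(t)$ is asymptotically normal for all of them.
\item[(ii)] Let $k(y)=k_0e^{\theta y}$ with $k_0,\theta>0$, and let $b_m^*=2\log\log m/(\theta\log m)$. If $\limsup b/b_m^*<1$, the variance formula and asymptotic normality hold. If $\liminf b/b_m^*>1$, set $s_m=\kappa_{t,b}(q_m)/(b\,k(q_m))$. Then $s_m/\sigma_m\to\infty$, $\Var\hat k_b(t)\sim\frac{17\pi^4}{360}s_m^2$, and
\[
\frac{\hat k_b(t)-\E[\hat k_b(t)]}{s_m}\xrightarrow[m\to\infty]{\mathcal L}\sum_{i\ge1}\frac1i\Big(1+\frac12+\dots+\frac1i\Big)(1-e_i),
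\]
where the $e_i$ are i.i.d.\ standard exponential variables.
\end{enumerate}
\end{thm}

The limit has a negative third cumulant, so it is not Gaussian. It arises only for heavily oversmoothing bandwidths. For the usual polynomial bandwidths, part (i) says that no tail condition is needed.

\begin{proof}
We write $\kappa=\kappa_{t,b}$ and $T=2t+1$, and use Proposition \ref{prop:gamma}(c) throughout.

\textbf{Step 1: sufficiency in (i).} Suppose that $b\le A/\log m$. Then $\kappa\le1$ on $[T,\infty)$ and $\kappa\le1/m$ on $[T+2A,\infty)$. By \eqref{eq:omega}, $\omega_m(g_m^2)=O(1/m)$, and Theorem \ref{thm:iff} applies.

\textbf{Step 2: necessity in (i).} If $b_m\log m$ is unbounded, choose $m_i$ with $b_{m_i}\log m_i\ge i^2$ and $\log m_{i+1}\ge\log m_i+2$. Take a continuous positive $k$ with $H(T+2i)=\log m_i$ and $k=1$ on $I_i=[T+2i,T+2i+1]$, for all $i\ge1$. For $m=m_i$, the density $mkSF^{m-1}$ of $\tau_{[1]}$ is at least $c$ on $I_i$. The values of $\kappa$ on the first and last thirds of $I_i$ differ by at least $(1-e^{-1/6})e^{-(T+2i+1)/b}=m^{-o(1)}$. By Theorem \ref{thm:exact}, $\Var\hat k_b(t)\ge m^{-o(1)}$ along this subsequence, whereas $\sigma_m^2\le C/(mb)\le C\log m/m$.

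\textbf{Step 3: below the threshold in (ii).} Here $b_m^*\sim2q_m/\log m$, so $b\le2(1-\epsilon)^2q_m/\log m$ for some $\epsilon\in(0,1)$ and large $m$. Choose $T'\ge T$ such that $\kappa(y)\le e^{-(1-\epsilon)y/b}$ for $y\ge T'$ and small $b$. By convexity, $H(y)\le y\log m/q_m$ on $[0,q_m]$. Hence $\kappa^2\le S^{1/(1-\epsilon)}$ on $[T',q_m]$, and $\kappa^2\le1/m$ beyond $q_m$. By \eqref{eq:omega},
\[
\omega_m(\kappa^2\one_{(T',\infty)})\le\frac2m\int_0^\infty kS^{\epsilon/(1-\epsilon)}+\frac2m=O(1/m),
\]
and Theorem \ref{thm:iff} applies.

\textbf{Step 4: above the threshold in (ii).} Now $q_m/(b\log m)\le\gamma$ for some $\gamma<1/2$ and large $m$. Let $a_m=1/(bk(q_m))$. Since $k=k_0+\theta H$, we have $a_m\to0$ and $a_m\ge c/\log m$. Thus $s_m=a_m\kappa(q_m)\ge cm^{-\gamma}/\log m$, while $\sigma_m^2\le C\log m/m$.

Let $g(y)=\kappa(y\vee T)$. By \eqref{eq:twosided} and \eqref{eq:omega}, $\Var\mu(\kappa-g)\le C(\alpha_b(t)+1)/m=o(s_m^2)$. We study $g$ in the variable $x=mS(y)\in(0,m]$, and write
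\[
h_m(x)=\frac{g(y)-\kappa(q_m)}{s_m}=\frac{e^\ell-1}{a_m},\qquad\ell=\log\frac{g(y)}{\kappa(q_m)}.
\]
The number $\ell$ has the sign of $\log x$, and $|\ell|\le|q_m-y|/b$. For fixed $x\ne1$, we have $q_m-y\sim\log x/k(q_m)$ and $\ell\sim a_m\log x$. Hence $h_m(x)\to\log x$. We next dominate $h_m$.
\begin{itemize}
\item If $x\le1$, then $k\ge k(q_m)$ on $[q_m,y]$, so $|\ell|\le a_m|\log x|$ and $|h_m(x)|\le|\log x|$.
\item If $x>1$, the convexity of $H$ gives $q_m-y\le q_m\log x/\log m$, so $e^\ell\le x^\gamma$. For $x\le\sqrt m$ we have $k(y)\ge k(q_m)/2$, so $\ell\le2a_m\log x$. For $x>\sqrt m$ we have $1/a_m\le C\log x$. In both cases $0\le h_m(x)\le Cx^\gamma\log x$.
\end{itemize}
By \eqref{eq:omega}, the image of $\omega_m$ in the variable $x$ is at most $\min(1,2x^{-2})\dd x$. Since $\gamma<1/2$, dominated convergence shows that $\omega_m((h_m-\log x)^2)\to0$. Recall that $\log x=\log m-H(y)$ and that $\mu(1)$ is deterministic. By \eqref{eq:twosided},
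\[
\frac{\hat k_b(t)-\E[\hat k_b(t)]}{s_m}+\mu(H)-\E[\mu(H)]\longrightarrow0\quad\text{in }L^2.
\]
By \eqref{eq:renyi}, $\mu(H)=\sum_{i\le m}i^{-1}(1+\dots+1/i)\,e_i$. This gives the limit law. Its variance is the Euler sum $\sum_ii^{-2}(1+\dots+1/i)^2=17\pi^4/360$ (see \cite{Borwein}).
\end{proof}

\subsection{Estimation on the half-line}

\begin{thm}[Universal consistency]\label{thm:gammaglobal}
\leavevmode
\begin{enumerate}
\item[(i)] We have $\MISE(b_m)\to0$ for all hazard rates $k\in L^2(\R_+)$ if and only if
\[
b_m\to0\quad\text{and}\quad\liminf_{m\to\infty}b_m\log^2m>0.
\]
\item[(ii)] Let $\B$ be the set of powers of $2$ in $[m^{-2},1]$. If $k\in L^2(\R_+)$ and $k(t)\le C(1+t)^{-1/2}$, then $\ISE(\hat b)\to0$ in probability.
\end{enumerate}
\end{thm}

The condition in (ii) holds for every bounded $k\in L^2(\R_+)$ that is eventually nonincreasing.

\begin{proof}
By Propositions \ref{prop:mise} and \ref{prop:gamma}(b), $\MISE(b)\to0$ if and only if $b\to0$ and $\omega_m(v_b)\to0$.

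Let $k\in L^2$. By Cauchy--Schwarz, $H(y)=o(\sqrt y)$. For any fixed $A>0$, we thus have $S(A\log^2m)\ge m^{-1/2}$ for large $m$. We split the half-line at $A\log^2m$, and use \eqref{eq:omega} and Proposition \ref{prop:gamma}(a):
\[
\omega_m(v_b)\le\frac C{b\sqrt m}+\frac C{\sqrt{Ab\log^2m}}.
\]
As $A$ is arbitrary, the conditions in (i) are sufficient.

Suppose now that $\liminf b_m\log^2m=0$. Choose $m_i\to\infty$ with $\sum_ib_{m_i}^{1/2}\log m_i<\infty$, and let
\[
k=\sum_i2b_{m_i}\log(m_i)\,\one_{[0,1/b_{m_i}]}.
\]
This hazard rate is square-integrable, and $S(1/b_m)\le m^{-2}$ for $m=m_i$. Along this subsequence, $\tau_{[1]}\to\infty$ in probability and $\Pb(\tau_{[1]}\le1/b)\to1$. By Proposition \ref{prop:gamma}(a), $v_b(\tau_{[1]})\ge1/4$ with probability tending to $1$. Hence $\omega_m(v_b)$ does not tend to $0$, which proves (i).

For (ii), the same splitting gives $\lambda_m\le Cm^{-1/2}+C/(\sqrt A\log m)$, so $|\B|\lambda_m\to0$. The set $\B$ contains a bandwidth of order $1/\log m$. We conclude by (i) and Theorem \ref{thm:oracle}.
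\end{proof}

For Pareto tails the remainder in Theorem \ref{thm:oracle} is negligible, and the last deaths determine the error at first order.

\begin{thm}[Cross-validation and the best deterministic bandwidth]\label{thm:pareto}
Suppose that \eqref{eq:smooth} holds and that $S(y)\sim c_0y^{-\zeta}$ as $y\to\infty$, with $c_0>0$ and $\zeta>1/2$. Let $\B=\{e^{-i/\log m}:0\le i\le2\log^2m\}$, and set
\[
W=\sum_{j\ge1}\frac{\Gamma_j^{1/(2\zeta)}}{j^2},\qquad c_k=5B^{1/5}(8\sqrt\pi)^{-4/5},
\]
where $(\Gamma_j)$ are the arrival times of a unit Poisson process. Then
\[
q_m^{2/5}\ISE(\hat b)\xrightarrow{\mathcal L}c_kW^{4/5},\qquad q_m^{2/5}\inf_{0<b\le1}\MISE(b)\longrightarrow c_k\,\E[W]^{4/5},
\]
and
\[
\frac{\E[\ISE(\hat b)]}{\inf_{0<b\le1}\MISE(b)}\longrightarrow\frac{\E[W^{4/5}]}{\E[W]^{4/5}}<1.
\]
\end{thm}

An example is $k(t)=\zeta/(1+t)$. The gain comes from the fact that $\hat b$ adapts to the observed positions of the last deaths.

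\begin{proof}
\textbf{Step 1.} Let $a=1/(2\zeta)<1$, so that $q_m^{1/2}$ is of order $m^a$. We may assume that $S(\tau_{[j]})=\Gamma_j/\Gamma_{m+1}$. Let $\chi^+(y)$ and $\chi^-(y)$ be the supremum and infimum of $\chi$ on $[y,\infty)$, and let
\[
W_m^\pm=\sum_{j=1}^mj^{-2}\chi^\pm(\tau_{[j]})\,(q_m/\tau_{[j]})^{1/2}.
\]
By \eqref{eq:omega}, the terms with $\tau_{[j]}\le1$ have total mean $O(m^{a-1})$. On $\{\tau_{[j]}>1\}$, the $j$-th term is at most $Cj^{-2}(mS(\tau_{[j]}))^a$, whose $L^{1/a}$ norm is at most $Cj^{a-2}$. For fixed $j$, this term converges almost surely to $j^{-2}\Gamma_j^a$. Since $\sum j^{a-2}<\infty$ and $1/a>1$, we get $W_m^\pm\to W$ in $L^1$.

\textbf{Step 2.} Let $\hat R_b$ be as in the proof of Theorem \ref{thm:oracle}, and write $b=uq_m^{-1/5}$. By Proposition \ref{prop:gamma}(a),
\[
q_m^{2/5}\hat R_b=\frac{\|K_bk-k\|^2}{b^2}\,u^2+\frac{W_{m,b}}{2\sqrt{\pi u}},\qquad W_m^-\le W_{m,b}\le W_m^+.
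\]
By Proposition \ref{prop:gamma}(b), the coefficient of $u^2$ is bounded away from $0$ on $(0,1]$ and tends to $B$ as $b\to0$. The values of $u$ given by $\B$ become dense in $(0,\infty)$. Therefore, in probability,
\[
q_m^{2/5}\min_{b\in\B}\hat R_b\longrightarrow\min_{u>0}\Big(Bu^2+\frac W{2\sqrt{\pi u}}\Big)=c_kW^{4/5}.
\]
The left-hand side is at most $C(1+W_m^+)$, so the convergence holds in $L^1$. The same argument applied to $\E[\hat R_b]=\|K_bk-k\|^2+\omega_m(v_b)$ gives $q_m^{2/5}\inf_b\E[\hat R_b]\to c_k\E[W]^{4/5}$.

\textbf{Step 3.} We have $k(s)\le L/(1+s)$ and $S(s)\ge c(1+s)^{-\zeta}$. Hence
\[
\lambda_m\le Cm^{-1/(\zeta\vee1)},\qquad\rho_m\le L^2\int_1^\infty s^{-2}e^{-cms^{-\zeta}}\dd s\le Cm^{-1/\zeta}.
\]
Both are smaller than $q_m^{-2/5}$ by a power of $m$. With $\varepsilon=1/\log m$ in Theorem \ref{thm:oracle}, we get $q_m^{2/5}\E[\Delta]/\varepsilon\to0$. That theorem and \eqref{eq:key} then show that $q_m^{2/5}(\ISE(\hat b)-\min_\B\hat R_b)\to0$ in $L^1$. The statement on $\inf\MISE$ follows from Proposition \ref{prop:mise}. Finally, $W$ is integrable and unbounded, hence not constant, so Jensen's inequality is strict.
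\end{proof}

\section{Concluding remarks}

The two restrictions in the existing theory are of different natures. Compatibility can be replaced by the exact condition \eqref{eq:cond}, which the Gamma kernel satisfies automatically at the usual bandwidths. The compact interval hides a real phenomenon: on $\R_+$, the last deaths rule out classical kernels and can make the error random at first order. Associated kernels were introduced for their behavior at $0$, but for hazard rates their widening at infinity is a second advantage.

We have considered only the untrimmed estimator \eqref{eq:est} with complete data, and we make no claim that the Gamma kernel is rate-optimal on $\R_+$. Lemmas \ref{lem:lin} and \ref{lem:quad} rely only on the martingale structure, which suggests extending Section \ref{sec:adapt} to censored data. We do not know the best constants in \eqref{eq:twosided}.

\appendix
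\section{Appendix: verification of the assumptions for the Gamma kernel}

\begin{proof}[Proof of Proposition \ref{prop:gamma}]
The density $\phi(x,\cdot)$ is the convolution of $e^{-z}$ with a probability measure, so $\kappa_{t,b}\le1/b$. Stirling's formula gives $\Gamma(n+1)\ge c\sqrt{1+n}\,(n/e)^n$ for $n\ge0$. The inequality $\log u\le u-1$ at $u=\sqrt{z/n}$ gives $n\log(z/n)+n-z\le-(\sqrt z-\sqrt n)^2$. Since $0\le x-n\le1$, we obtain
\begin{equation}\label{eq:env}
\phi(x,z)\le C(1+x)^{-1/2}e^{-w^2/2},\qquad w=\sqrt x-\sqrt z.
\end{equation}
As $\sqrt{1+z}\le(1+|w|)\sqrt{1+x}$, we also have $\phi(x,z)\le C(1+z)^{-1/2}$.

\textbf{Assumption \ref{A1}.} The standard deviation of $Z_{t,b}$ is at most $s=b\sqrt{1+t/b}$. The inequalities of Chebyshev and Cauchy--Schwarz give $\alpha_b(t)\ge c/s$, and \eqref{eq:env} gives $\kappa_{t,b}\le C/s$.

\textbf{Assumption \ref{A2}.} The integral in $y$ equals $1$. By \eqref{eq:env}, the integral in $t$ is $\int\phi(x,z)\dd x\le C\int_\R e^{-w^2/2}\dd w$.

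\textbf{Part (a) and Assumption \ref{A3}.} We have $v_b(y)=v_1(y/b)/b$ and $\alpha_b(y)=\alpha_1(y/b)/b$. The bounds above show that $v_b\le R/b$, and that $v_1(z)$ and $\alpha_1(z)$ are at most $C(1+z)^{-1/2}$. With $x=(\sqrt z+w)^2$,
\[
\sqrt z\,v_1(z)=\int_{-\sqrt z}^\infty2\sqrt{zx}\,\phi(x,z)^2\dd w.
\]
The integrand is at most $C(1+|w|)e^{-w^2}$. By Stirling's formula, it tends to $e^{-4w^2}/\pi$ as $z\to\infty$. Hence $\sqrt z\,v_1(z)\to1/(2\sqrt\pi)$, which proves (a). For $R$ large enough, $\alpha_1\le Rv_1$ outside a fixed bounded interval. Assumption \ref{A3} follows, since its integral does not depend on $b$.

\textbf{Part (b).} Assume \eqref{eq:smooth}. Comparing with the Taylor remainder of $1/(1+y)$, we find
\[
|k(y)-k(t)-k'(t)(y-t)|\le\frac{L(y-t)^2}{2(1+t)^2(1+y)}.
\]
For $t\ge2b$, $Z_{t,b}$ has mean $t$, variance $bt$ and fourth central moment $3b^2t^2+6b^3t$. Hence $(K_bk-k)(t)/b$ is bounded by $L/(1+t)$ in absolute value, and tends to $tk''(t)/2$. For $t<2b$, $|K_bk-k|(t)\le L\,\E|Z_{t,b}-t|\le4Lb$. Dominated convergence gives the limit $B$, which is positive because $k$ is not affine. The same bounds apply to smooth compactly supported functions. By density and Assumption \ref{A2}, $K_bk\to k$ for all $k\in L^2$.

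The map $(t,b)\mapsto\kappa_{t,b}\in L^2$ is continuous, by Scheff\'e's lemma and the bound $1/b$. If $\inf_{\delta\le b\le1}\|K_bk-k\|=0$, then by compactness $K_bk=k$ a.e.\ for some $b$. The function $f=K_bk$ is then continuous and nonnegative, and $f=K_bf$. It tends to $0$ at infinity, since $f(t)\le\|k\|\alpha_b(t)^{1/2}$. It thus attains its maximum, and the positivity of the kernel forces it to be constant. So $k=0$, a contradiction.

\textbf{Part (c).} We have $-b\,\partial_y\log\kappa_{t,b}(y)=1-nb/y$ with $0\le nb\le t$, which gives the first bounds. The density decreases on $[t,\infty)$, so $\kappa_{t,b}(T)\le1/(T-t)\le1$, and the upper bound follows by integration. For small $b$, either $n=0$, or $n\ge1$ and $\Gamma(n+1)\le n^n\le(y/b)^n$. This gives the lower bound.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABGK} P.~K. Andersen, {\O}.~Borgan, R.~D. Gill and N.~Keiding. \emph{Statistical Models Based on Counting Processes}. Springer, 1993.

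\bibitem{ABT} R.~Arratia, A.~D. Barbour and S.~Tavar\'e. \emph{Logarithmic Combinatorial Structures: a Probabilistic Approach}. European Mathematical Society, 2003.

\bibitem{BB} Y.~Baraud and L.~Birg\'e. Estimating the intensity of a random measure by histogram type estimators. \emph{Probab. Theory Related Fields}, 143, 2009.

\bibitem{Borwein} D.~Borwein and J.~M. Borwein. On an intriguing integral and some series related to $\zeta(4)$. \emph{Proc. Amer. Math. Soc.}, 123, 1995.

\bibitem{BEM} T.~Bouezmarni, A.~El~Ghouch and M.~Mesfioui. Gamma kernel estimators for density and hazard rate of right-censored data. \emph{J. Probab. Stat.}, 2011.

\bibitem{BK} L.~Breuil and S.~Kaaka\"i. Nonparametric hazard rate estimation with associated kernels and minimax bandwidth choice. arXiv:2509.24535, 2025.

\bibitem{BC} E.~Brunel and F.~Comte. Hazard regression with noncompactly supported bases. \emph{Canad. J. Statist.}, 49, 2021.

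\bibitem{Chen} S.~X. Chen. Probability density function estimation using gamma kernels. \emph{Ann. Inst. Statist. Math.}, 52, 2000.

\bibitem{DS} L.~E. Dubins and L.~J. Savage. A Tchebycheff-like inequality for stochastic processes. \emph{Proc. Natl. Acad. Sci. USA}, 53, 1965.

\bibitem{GMMN} M.~L. G\'amiz, E.~Mammen, M.~D. Mart\'inez-Miranda and J.~P. Nielsen. Double one-sided cross-validation of local linear hazards. \emph{J. R. Stat. Soc. B}, 78, 2016.

\bibitem{GK} I.~C. Gohberg and M.~G. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.

\bibitem{KM} J.~Klimavi\v{c}ius and E.~Manstavi\v{c}ius. The Tur\'an--Kubilius inequality on permutations. \emph{Ann. Univ. Sci. Budapest. Sect. Comput.}, 48, 2018.

\bibitem{LMR} M.~Lerasle, N.~Magalh\~aes and P.~Reynaud-Bouret. Optimal kernel selection for density estimation. In \emph{High Dimensional Probability VII}. Birkh\"auser, 2016.

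\bibitem{MW} H.-G. M\"uller and J.-L. Wang. Hazard rate estimation under random censoring with varying kernels and bandwidths. \emph{Biometrics}, 50, 1994.

\bibitem{Ouimet} F.~Ouimet. Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target. arXiv:2602.10103, 2026.

\bibitem{Patil} P.~N. Patil. On the least squares cross-validation bandwidth in hazard rate estimation. \emph{Ann. Statist.}, 21, 1993.

\bibitem{RH} H.~Ramlau-Hansen. Smoothing counting process intensities by means of kernel functions. \emph{Ann. Statist.}, 11, 1983.

\bibitem{Stone} C.~J. Stone. An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.}, 12, 1984.

\bibitem{TW} M.~A. Tanner and W.~H. Wong. The estimation of the hazard function from randomly censored data by the kernel method. \emph{Ann. Statist.}, 11, 1983.

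\bibitem{WL} G.~S. Watson and M.~R. Leadbetter. Hazard analysis II. \emph{Sankhy\=a Ser. A}, 26, 1964.

\end{thebibliography}

\end{document}
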